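# The Query Complexity of Prior-Guided Zeroth-Order Optimization at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate gradient can save queries in black-box optimization, but the guarantees of existing prior-guided methods grow polynomially with the condition number $\kappa$. On ill-conditioned problems in dimension $D$, they exceed the roughly $D^2$ queries that suffice with no prior. We determine the optimal count, up to a logarithmic factor, for unconstrained smooth strongly convex minimization when $\kappa$ and the inverse accuracy $1/\epsilon$ are sufficiently large polynomials in $D$. Each call to the prior counts as a query. For quadratic objectives and any prior with cosine similarity at least $\alpha$, a new algorithm needs $O(\alpha^{-2}(D\log(2\kappa D/\alpha)+\log(1/\epsilon)))$ queries. We prove that $\Omega(D/\alpha^2)$ are necessary when $\alpha^2\ge(\log D)/D$. For general smooth strongly convex objectives, every randomized algorithm needs $\Omega(D^2)$ queries. This holds even if the prior is the gradient of a fixed, possibly nonconvex surrogate whose relative gradient error is inverse polynomial in $D$ at every point. In this regime, a prior of constant quality is therefore almost as good as the true gradient on quadratics, while a nearly perfect prior is almost worthless in the convex worst case.

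## 1 Introduction

Black-box adversarial attacks must optimize a function that they can evaluate but cannot differentiate. In dimension $D$, one gradient costs about $D$ queries, so it is natural to borrow a direction from a surrogate model. The prior-guided random gradient-free (PRGF) methods of Dong et al. [1] combine such a direction with finite differences. Their analysis gives a simple exchange rate: for estimating one gradient, a prior with cosine similarity $\alpha$ is worth about $\alpha^2D$ random queries.

What matters in the end is the number of queries in the whole run. Cheng et al. [2] studied this on smooth convex functions. With condition number $\kappa$, their greedy and accelerated methods need on the order of $\kappa\alpha^{-2}\log(1/\epsilon)$ and $\sqrt{\kappa D}\,\alpha^{-1}\log(1/\epsilon)$ queries. Neither bound helps when $\kappa$ is large, because a cutting-plane method needs only $O(D^2\log(\kappa/\epsilon))$ queries with no prior. Exact gradients reduce this to $O(D\log(\kappa/\epsilon))$. The question is how much of this factor $D$ an imperfect prior can save.

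We answer this question for unconstrained minimization, counting calls to both the target and the prior. On quadratics, the exchange rate of [1] holds for the entire run. On general smooth strongly convex functions, it fails completely. Table 1 summarizes the results. The two classes have the same complexity with no prior and with a perfect one, and an imperfect prior separates them.

**Table 1.** Optimal number of queries, up to a factor $O(\log D)$. Here $\kappa=1/\epsilon=D^k$ for a sufficiently large constant $k$, and $(\log D)/D\le\alpha^2\le1-1/D$. The middle column is our main result.

| Objectives | No prior | Prior with cosine $\alpha$ | Exact gradient |
|---|---|---|---|
| Strongly convex quadratic | $D^2$ | $D/\alpha^2$ | $D$ |
| Smooth strongly convex | $D^2$ | $D^2$ | $D$ |

Our contributions are the following.

1) We give a prior-guided algorithm whose query count on quadratics is nearly linear in $D$ and logarithmic in $\kappa$. It does not need to know $\alpha$, and the errors of the prior may be adversarial (Theorem 1).

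2) We extend it to finding stationary points of nonconvex objectives whose gradients are nearly linear in known features, under a boundary condition (Theorem 2).

3) We show that it is optimal on quadratics, up to a logarithm, in the regime of Table 1 (Theorem 3).

4) We prove an $\Omega(D^2)$ lower bound for smooth strongly convex objectives, given a surrogate with relative gradient error $\theta$, once $\kappa$ exceeds a fixed power of $D/\theta$ (Theorem 4).

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 give the algorithm and its extension, Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Optimization Setup

Let $\mathcal F(D,\kappa)$ be the class of $1$-strongly convex functions on $\mathbb R^D$ with $\kappa$-Lipschitz gradient whose minimizer satisfies $\|x^*\|\le1$. Let $\mathcal Q(D,\kappa)$ consist of the quadratics in this class. The task is to find $\hat x$ with $\|\hat x-x^*\|\le\epsilon$, where $\epsilon\in(0,1]$. As in [2], and unlike the attack problem of [1], there is no constraint. Vector norms are Euclidean, and $c,C$ denote positive absolute constants.

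### 2.2 Optimization from Queries Alone

Random gradient-free methods [3] pay a factor of order $D$ over their first-order counterparts. At high accuracy, the center-of-gravity method [4], [5] uses $O(D\log(2\kappa/\epsilon))$ gradients, and hence $O(D^2\log(2\kappa/\epsilon))$ directional derivatives.

Lower bounds for exact function values are recent [6], [7]. In particular, Dorn et al. [8] obtain a bound for smooth convex functions that reaches $\Omega(D^2)$ at high accuracy. With exact gradients, Braverman et al. [9] used Wishart matrices to show that linear regression requires a number of calls nearly linear in $D$.

### 2.3 Optimization from both Priors and Queries

Priors enter gradient estimation in [1], [10], [11], and convergence guarantees are given in [2], [12]. A surrogate can also serve as the mean function in Bayesian optimization [13].

A related literature studies gradients with relative error. Acceleration survives errors of order $\kappa^{-1/4}$ [14], whereas a fixed relative error rules out the classical accelerated rate as a dimension-free guarantee [15].

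We know of no earlier method that uses a prior of fixed cosine to obtain $o(D^2)$ queries on quadratics with logarithmic dependence on $\kappa$. Nor do we know of a superlinear lower bound for smooth convex functions in the presence of such a prior.

## 3 Query Complexity Framework

A *query* at a point $x$ returns one of the following, at the algorithm's choice:

- the value $f(x)$;
- a directional derivative $w^\top\nabla f(x)$, for a chosen $w$;
- a prior, which is a unit vector $v$.

Directional derivatives idealize finite differences, as in [2]. On a quadratic, two values give one exactly.

An *$\alpha$-prior* is an oracle whose every answer satisfies
$$v^\top\nabla f(x)\ge\alpha\|\nabla f(x)\|.$$
It may be random and may depend on the past. If a surrogate $\tilde f$ satisfies
$$\|\nabla\tilde f(x)-\nabla f(x)\|\le\theta\|\nabla f(x)\|\quad\text{for all }x, \tag{1}$$
with $\theta<1$, then its normalized gradient is an $\alpha$-prior with $\alpha=\sqrt{1-\theta^2}$.

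For a class $\mathcal C$, let $N_\alpha(\mathcal C,\epsilon)$ be the least query budget with which a randomized algorithm succeeds with probability at least $2/3$, for every $f\in\mathcal C$ and every $\alpha$-prior. Computation between queries is unrestricted.

Some charge for the prior is needed. Under (1), the surrogate has the same stationary point as $f$, so unlimited free access to it would make target queries unnecessary. PRGF spends a target query on every prior that it receives, and for such methods our convention at most doubles the count.

## 4 Method

### 4.1 Prior-Guided Regression

PRGF uses each prior for one step. Our method keeps all of them. It fits a vector field to the priors seen so far, and then moves to a point where that field vanishes. At such a point the fit predicts no direction, so any correlation between the next prior and the gradient is new information.

Let $B_R$ be the centered ball of radius $R$. Let $\phi:B_R\to\mathbb R^d$ be a continuous feature map with $\|\phi\|\le1$.

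> **Algorithm 1.** Prior-guided regression
>
> **Input:** features $\phi$, radius $R$, scale $G$, number of iterations $N$.
>
> Set $\Sigma_0=G^{-2}I_d$ and $Y_0=0\in\mathbb R^{D\times d}$. For $t=1,\dots,N$:
>
> 1. Let $F_t(x)=Y_{t-1}\Sigma_{t-1}^{-1}\phi(x)$. Find $x_t\in B_R$ and $\lambda_t\ge0$ with $F_t(x_t)=-\lambda_tx_t$, where $\lambda_t=0$ unless $\|x_t\|=R$.
> 2. Obtain a prior $v_t$ at $x_t$. Query $v_t^\top\nabla f(x_t)$, and negate $v_t$ if the answer is negative.
> 3. If $\|x_t\|=R$ and $v_t^\top x_t<0$, replace $v_t$ by $v_t-(v_t^\top x_t)x_t/R^2$. Query $s_t=v_t^\top\nabla f(x_t)$.
> 4. Draw independent $w_1,\dots,w_{10}\sim\mathcal N(0,I)$ and compute $\nu_t=\frac1{10}\sum_j(w_j^\top\nabla f(x_t))^2$. If $\nu_t=0$, return $x_t$.
> 5. Set $z_t=(s_t/\nu_t)\phi(x_t)$, $\Sigma_t=\Sigma_{t-1}+z_tz_t^\top$ and $Y_t=Y_{t-1}+v_tz_t^\top$.
>
> **Output:** the iterate with the smallest value of $f$.

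Step 1 has a solution by Brouwer's theorem, applied to the projection of $x-F_t(x)$ onto $B_R$. For affine features, it is a linear system with one scalar parameter. Step 4 is a Gaussian version of the norm estimator in [1]. An iteration costs at most 14 queries.

The potential in our analysis comes from the second-order perceptron [16]. Choosing a point at which the potential's cross term cannot be positive is the idea of defensive forecasting [17].

### 4.2 Quadratic Objectives

Let $\alpha_t$ be the absolute cosine similarity between $\nabla f(x_t)$ and the prior received in Step 2. Let $\tau$ be the first $t$ with $\|\nabla f(x_t)\|\le\epsilon$, and put $T=\min(N,\tau-1)$.

**Theorem 1.** (Proof in Appendix A.1) *Let $f\in\mathcal Q(D,\kappa)$. Run Algorithm 1 with $R=\kappa$, $\phi(x)=(x,1)/\sqrt{1+\kappa^2}$ and $G=2\kappa^2\sqrt D$. For an arbitrary prior oracle,*
$$\mathbb E\sum_{t\le T}\alpha_t^2\le23(D+1)\log(13\kappa^4DN)+44\log\frac1\epsilon. \tag{2}$$
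*Consequently, for every $\alpha\in(0,1]$,*
$$N_\alpha(\mathcal Q(D,\kappa),\epsilon)\le\frac C{\alpha^2}\Big(D\log\frac{2\kappa D}\alpha+\log\frac1\epsilon\Big). \tag{3}$$

**Remark 1.** The coefficient of $\log(1/\epsilon)$ in (3) depends on neither $D$ nor $\kappa$. Moreover, (2) involves only the sum of the squared cosines, so the prior may be useless at many iterates. A uniformly random direction has $\mathbb E\alpha_t^2=1/D$. With no prior, the same algorithm therefore uses $O(D^2\log(2\kappa D)+D\log(1/\epsilon))$ queries.

## 5 Extension to Nonconvex Objectives

The main step of the analysis does not use convexity. It needs only that the features approximately represent the gradient.

**Theorem 2.** (Proof in Appendix A.2) *Let $f$ be differentiable, with $x^\top\nabla f(x)\ge0$ whenever $\|x\|=R$. Suppose that for some $\beta\in[0,1]$ and some unknown matrix $M$ with $\|M\|_F\le G$,*
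$$\|\nabla f(x)-M\phi(x)\|\le\beta\epsilon\quad\text{on }B_R.$$
*Then Algorithm 1 satisfies*
$$\mathbb E\sum_{t\le T}\alpha_t^2\le22\,d\log\Big(1+\frac{3NG^2}{d\epsilon^2}\Big)+1+2\beta^2N.$$
*With an $\alpha$-prior and $\beta\le\alpha/4$, one of the first $O(d\alpha^{-2}\log(2+G/(\alpha\epsilon)))$ iterates has gradient norm at most $\epsilon$, with probability at least $2/3$.*

For a polynomial of degree $k$, one can take $d=\binom{D+k-1}{k-1}$. This is smaller than its number of coefficients by the factor $(D+k)/k$. For general features, we make no claim about the time needed for Step 1.

## 6 Lower Bounds

### 6.1 Quadratic Objectives

**Theorem 3.** (Proof in Appendix A.3) *If $D\ge C$, $\kappa\ge CD^2$ and $\epsilon\le1/D$, then for every $\alpha\in(0,1]$,*
$$N_\alpha(\mathcal Q(D,\kappa),\epsilon)\ge\frac{cD^2}{\alpha^2D+\log D}.$$

When $\alpha^2\ge(\log D)/D$ and $\kappa/\epsilon$ is polynomial in $D$, this matches (3) up to a factor $O(\log D)$.

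### 6.2 Smooth Strongly Convex Objectives

One might hope to extend Theorem 1 to all of $\mathcal F(D,\kappa)$, at least for an accurate surrogate. This is impossible.

**Theorem 4.** (Proof in Appendix A.4) *Let $D\ge C$, $\theta\in(0,1)$, $\kappa\ge(D/\theta)^C$ and $\epsilon\le D^{-3}$. Suppose that each query at $x$ returns $f(x)$, one directional derivative of $f$, $\tilde f(x)$ and $\nabla\tilde f(x)$. Consider a randomized algorithm that succeeds with probability at least $2/3$ for every $f\in\mathcal F(D,\kappa)$ and every surrogate $\tilde f$ with Lipschitz gradient satisfying (1). The surrogate need not be convex. Then the algorithm needs at least $cD^2$ queries.*

*In particular, for $\alpha=\sqrt{1-\theta^2}$,*
$$cD^2\le N_\alpha(\mathcal F(D,\kappa),\epsilon)\le CD^2\log(\kappa/\epsilon).$$

The upper bound is the one in Section 2.2, which ignores the prior.

The proof hides a hard quadratic along the floor of a thin, randomly curved valley. Away from the floor, the walls dominate the gradient, so a surrogate can satisfy (1) while revealing only one number about the quadratic. On the floor it must reveal a whole gradient. However, reaching the floor at a new location takes $\Omega(D)$ queries, which is also the price of computing that gradient directly.

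**Remark 2.** A polynomial relation between $\theta$ and $\kappa$ is necessary. Strong convexity and cocoercivity give $\nabla f(x)^\top(x-x^*)\ge\kappa^{-1/2}\|\nabla f(x)\|\|x-x^*\|$. If $\theta\le1/(2\sqrt\kappa)$, the prior therefore satisfies $v^\top(x-x^*)\ge\|x-x^*\|/(2\sqrt\kappa)$. Cuts along the prior then preserve the ball of radius $\epsilon/(2\kappa)$ around $x^*$ until an iterate is within $\epsilon/\sqrt\kappa$ of $x^*$. Thus the center-of-gravity method, returning its best iterate, needs only $O(D\log(2\kappa/\epsilon))$ queries.

## 7 Conclusion

We determined, up to a logarithmic factor, what an imperfect gradient prior is worth in unconstrained smooth strongly convex minimization when $\kappa$ and $1/\epsilon$ are large polynomials in $D$. It saves a factor of about $\alpha^2D$ on quadratics and at most a logarithmic factor in general. In this regime, cosine similarity alone cannot guarantee a large saving, and the structure of the objective must also be used. We did not optimize the exponent $C$ in Theorem 4, which is large. Our results do not settle moderate condition numbers or norm-constrained attacks on neural networks.

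## Appendix A: Proofs

### A.1 Proof of Theorem 1

The following lemma serves both upper bounds.

**Lemma 1.** *Under the assumptions of Theorem 2, let $\Gamma=\log\det(I+G^2\sum_{t\le T}z_tz_t^\top)$. Then*
$$\mathbb E\sum_{t\le T}\alpha_t^2\le22\,\mathbb E\Gamma+1+2\beta^2N,\qquad\mathbb E\sum_{t\le T}\|z_t\|^2\le\frac{3N}{\epsilon^2}.$$

*Proof.* Write $g_t=\nabla f(x_t)$ and $a_t=s_t/\|g_t\|$. By the boundary condition, Step 3 does not decrease $v_t^\top g_t$. After that step,
$$\|v_t\|\le1,\qquad\alpha_t\le a_t\le1,\qquad v_t^\top F_t(x_t)=-\lambda_tv_t^\top x_t\le0.$$

Let $\Phi_t=\operatorname{tr}(Y_t\Sigma_t^{-1}Y_t^\top)$. Expanding $Y_t$ gives
$$\Phi_t=\operatorname{tr}(Y_{t-1}\Sigma_t^{-1}Y_{t-1}^\top)+2v_t^\top Y_{t-1}\Sigma_t^{-1}z_t+\|v_t\|^2z_t^\top\Sigma_t^{-1}z_t.$$
The first term is at most $\Phi_{t-1}$. By the Sherman–Morrison formula, $\Sigma_t^{-1}z_t$ is a nonnegative multiple of $\Sigma_{t-1}^{-1}\phi(x_t)$, so the second term is nonpositive. The third is at most
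$$z_t^\top\Sigma_t^{-1}z_t=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
Hence $\Phi_T\le\Gamma$. For any $\mu>0$, expanding $\|Y_T\Sigma_T^{-1/2}-\mu M\Sigma_T^{1/2}\|_F^2\ge0$ now yields
$$\sum_{t\le T}\big(2\mu\,v_t^\top Mz_t-\mu^2\|Mz_t\|^2\big)\le\Gamma+\mu^2. \tag{4}$$

Put $X_t=\nu_t/\|g_t\|^2$. Conditionally on everything before Step 4, it has law $\chi^2_{10}/10$. Thus $\mathbb EX_t^{-1}=5/4$ and $\mathbb EX_t^{-2}=25/12$. Both $a_t$ and the event $t\le T$ are determined before that step.

For $t\le T$, we have $\|g_t\|>\epsilon$ and $z_t=a_t\phi(x_t)/(X_t\|g_t\|)$. This proves the second claim. It also gives
$$v_t^\top Mz_t\ge\frac{a_t(a_t-\beta)}{X_t}\ge\frac{a_t^2-\beta^2}{2X_t},\qquad\|Mz_t\|^2\le\frac{4a_t^2}{X_t^2}.$$
Taking expectations in (4) with $\mu=3/40$, we obtain
$$\frac3{64}\,\mathbb E\sum_{t\le T}(a_t^2-2\beta^2)\le\mathbb E\Gamma+\frac9{1600},$$
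which implies the first claim. ∎

Now let $\nabla f(x)=A(x-x^*)$ with $I\preceq A\preceq\kappa I$. On the sphere of radius $\kappa$, we have $x^\top\nabla f(x)\ge\|x\|^2-\kappa\|x\|=0$. The matrix
$$M=\sqrt{1+\kappa^2}\,[A,\,-Ax^*]$$
satisfies $M\phi=\nabla f$ and $\|M\|_F^2\le2\kappa^4(D+1)\le G^2$. So Lemma 1 applies with $\beta=0$.

Let $\Pi$ project onto the row space of $M$, which has dimension $D$. Since $MM^\top\succeq I$, we have $\|\Pi z_t\|\le\|Mz_t\|=a_t/X_t$. Hence $\mathbb E\sum_{t\le T}\|\Pi z_t\|^2\le3N$.

Apply Hadamard's inequality in an orthonormal basis whose first $D$ vectors span this row space. By concavity of the logarithm,
$$\mathbb E\Gamma\le D\log\Big(1+\frac{3G^2N}D\Big)+\log\Big(1+\frac{3G^2N}{\epsilon^2}\Big)\le(D+1)\log(13\kappa^4DN)+2\log\frac1\epsilon.$$
This proves (2).

For an $\alpha$-prior, the left side of (2) is at least $\alpha^2N\Pr(\tau>N)$. Use $\log N\le N/N_0+\log N_0$ with $N_0=138(D+1)/\alpha^2$. The right side of (2) is then at most
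$$\frac{\alpha^2N}6+O\Big(D\log\frac{2\kappa D}\alpha+\log\frac1\epsilon\Big).$$
Thus $\Pr(\tau>N)\le1/3$ for some $N$ of the order in (3). If $\tau\le N$, strong convexity gives
$$\tfrac12\|\hat x-x^*\|^2\le f(\hat x)-f(x^*)\le f(x_\tau)-f(x^*)\le\tfrac12\epsilon^2.\qquad∎$$

### A.2 Proof of Theorem 2

The second claim of Lemma 1, Hadamard's inequality and concavity give $\mathbb E\Gamma\le d\log(1+3NG^2/(d\epsilon^2))$. The first claim then gives the stated inequality. For an $\alpha$-prior and $\beta\le\alpha/4$, it follows that
$$\Pr(\tau>N)\le\frac18+\frac{22d\log(1+3NG^2/(d\epsilon^2))+1}{\alpha^2N}.$$
This is at most $1/3$ for $N=\lceil Cd\alpha^{-2}\log(2+G/(\alpha\epsilon))\rceil$ with $C$ large. ∎

### A.3 Proof of Theorem 3

A *linear measurement* of a quadratic polynomial is any linear functional of its coefficients. Values and directional derivatives are examples. The next bound has the same order as that of [8], but we need it for quadratics and for arbitrary linear measurements. The use of a Wishart matrix follows [9].

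**Lemma 2.** *There are constants $c_0,C_0>0$ such that the following holds for large $n$. Suppose that a randomized algorithm makes $N$ adaptive linear measurements. Suppose also that, for every $h\in\mathcal Q(n,C_0n^2)$ whose minimizer has $\|y^*\|\le1/2$, it returns a point within $1/n$ of $y^*$ with probability at least $0.6$. Then $N\ge c_0n^2$.*

*Proof.* Let $W=ZZ^\top$, where $Z$ is an $n\times(n+1)$ standard Gaussian matrix, and let $b$ be an independent uniform unit vector. Then $\|W\|\le5n$ with probability $1-o(1)$. We use two standard Wishart facts [18]:

- $W$ has density proportional to $e^{-\operatorname{tr}W/2}$ on the positive semidefinite cone.
- $1/(b^\top W^{-1}b)$ has law $\chi^2_2$.

Translating the density shows that $\Pr(W\succeq sI)=e^{-ns/2}$. Since $\|W^{-1}b\|^2\le b^\top W^{-1}b/\lambda_{\min}(W)$, there is a constant $K\ge1$ with $\Pr(\|W^{-1}b\|\le K\sqrt n)\ge0.99$.

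Call $W$ *regular* if this event has probability at least $0.95$ over $b$. By Markov's inequality, $W$ is regular with probability at least $0.8$. Set $\delta=1/(200K)$ and $s=\delta/n$, and call $W$ *nearly singular* if $\lambda_{\min}(W)<s$.

*The algorithm gives a test for regularity.* Consider
$$h(y)=\tfrac12y^\top(I+W/s)y-\tfrac12b^\top y,\qquad y^*=\tfrac12(I+W/s)^{-1}b.$$
If $\|W\|\le5n$, this is an admissible instance with $C_0=1+5/\delta$.

For regular $W$, we have $\|y^*\|\le\frac s2\|W^{-1}b\|\le1/(400\sqrt n)$ with probability at least $0.95$. For nearly singular $W$ with bottom unit eigenvector $e$, we have $\|y^*\|\ge|b^\top e|/4\ge1/(100\sqrt n)$ with probability at least $0.95$. Comparing the norm of the output with $1/(200\sqrt n)$ therefore distinguishes the two cases with probability at least $0.57$.

Repeat this $J$ times with fresh $b$ and fresh randomness, and accept if the majority indicates that $W$ is regular. For large $J$ and $n$, Hoeffding's inequality gives
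$$\Pr(\text{accept},\ \|W\|\le5n)\ge\tfrac12,\qquad\Pr(\text{accept},\ \lambda_{\min}(W)<s)\le e^{-J/200}+o(1). \tag{5}$$

*Such a test needs many measurements.* Suppose that $JN+1\le n^2/4$. Condition on the test's randomness, on its answers and on $\operatorname{tr}W$. Each answer imposes a linear equation on $W$ whose coefficients are determined by the earlier answers. By successive conditioning, $W$ is uniform on a convex body $S$. This body is the intersection of the cone with an affine space of dimension $k\ge n^2/4$.

Suppose that $S$ contains a matrix $W_0$ with $\|W_0\|\le5n$, and put $t=s/(5n)$. If $W\in S$ and $W\succeq sI$, then $(W-tW_0)/(1-t)\in S$. Hence
$$\{W\in S:W\succeq sI\}\subseteq tW_0+(1-t)S.$$
The relative volume of this set is at most $(1-t)^k\le e^{-\delta/20}$.

Such a $W_0$ exists whenever the true matrix has norm at most $5n$. The first inequality in (5) therefore implies
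$$\Pr(\text{accept},\ \lambda_{\min}(W)<s)\ge\tfrac12(1-e^{-\delta/20}).$$
For a large constant $J$, this contradicts the second inequality. ∎

To prove Theorem 3, take an algorithm with $N\le D^2$ queries, and let
$$q=\min\big(D,\lceil2\alpha^2D+48\log D\rceil\big).$$
Answer each prior call with the normalized projection of the gradient onto a fresh, uniformly random $q$-dimensional subspace. If the gradient is zero, answer with a fixed unit vector. Each answer costs $q$ linear measurements.

For $q<D$, the squared cosine is below $q/(2D)$ with probability at most $e^{-q/16}\le D^{-3}$ [19]. Replacing each invalid answer by the normalized gradient defines a true $\alpha$-prior. Our simulation agrees with that prior throughout, except with probability $1/D$. Lemma 2 gives $Nq\ge c_0D^2$. ∎

### A.4 Proof of Theorem 4

We turn an algorithm with $N$ queries into an algorithm for Lemma 2 with at most $5N$ linear measurements.

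Let $n=\lfloor D/2\rfloor$ and $m=D-n$, and write $x=(u,y)\in\mathbb R^m\times\mathbb R^n$. Treat the output as a last query. We may assume that the algorithm makes exactly $N\le n^2$ queries on every input. Put $\kappa_0=C_0n^2$, and fix $h\in\mathcal Q(n,\kappa_0)$ with $\|y^*\|\le1/2$.

The symbol $P$ denotes a bound $n^{O(1)}$ that may change between occurrences. Its exponent never depends on $\theta$ or $\Lambda$. Choose $\Lambda=(n/\theta)^k$, where the constant $k$ is so large that $P/(\theta\Lambda)=o(1)$ for all the finitely many such bounds below. Set
$$\gamma=n^{-3},\quad\sigma=n^{13},\quad\eta=\Lambda^{-1},\quad r=\Lambda^{-2},\quad a=\Lambda^{-6},\quad\rho=\Lambda^{-8}.$$

**A partition of unity.** We use shifted grids, as in [20]. The *$r$-cubes* are the open cells of the $n+1$ grids $r(\mathbb Z^n+\frac j{n+1}\mathbf 1)$, for $0\le j\le n$. Write $y_Q$ for the center of a cube $Q$.

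Each coordinate of $y$ is at distance less than $r/(2n+2)$ from the walls of at most one grid. So $y$ is at least this far from all the walls of some grid. On each cube, take a product of smooth one-dimensional bumps that equals one on this core and has compact support in the cube. Dividing by the sum of these functions gives smooth weights $w_Q\ge0$ with
$$\sum_Qw_Q=1,\qquad\|\nabla w_Q\|\le P/r,\qquad\|\nabla^2w_Q\|\le P/r^2.$$
Every point lies in at most $n+1$ cubes. Define $\rho$-cubes $Q'$ and weights $w_{Q'}$ in the same way.

**The target.** For each $r$-cube $Q$ and each $i\le m$, draw $\xi_{Q,i}$ independently and uniformly from $[0,1]$. Define
$$s_i(y)=a\sum_Qw_Q(y)\xi_{Q,i},\qquad z=u+s(y).$$
Our choice of parameters gives $0\le s_i\le a$, $\|\nabla s_i\|\le\eta\gamma/4$ and $\|\nabla^2s_i\|\le\eta/2$.

Let $\Delta$ be the probability simplex in $\mathbb R^m$, and put
$$\psi(z)=\max_{p\in\Delta}\Big(p^\top z-\frac\rho2\|p\|^2\Big),\qquad B(y)=\frac\Lambda2(\|y\|-2)_+^2.$$
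The target is
$$f(u,y)=\psi(u+s(y))-\frac{\mathbf 1^\top u}m+\eta\Big(h(y)+B(y)+\frac{\|u\|^2}2\Big).$$

The maximizer $p=\nabla\psi(z)$ is the projection of $z/\rho$ onto $\Delta$. Thus $p_i=(z_i-\lambda)_+/\rho$ for some $\lambda$, and $p$ is $1/\rho$-Lipschitz in $z$. Call $i$ *active* if $p_i>0$, and let $z^\circ=z-(\mathbf 1^\top z/m)\mathbf 1$. If all coordinates are active, then $p=\mathbf 1/m+z^\circ/\rho$. This is the case whenever $\|z^\circ\|<\rho/m$.

The function $f$ is a maximum over $p$ of $(\eta/2)$-strongly convex functions, and its gradient is $O(1/\rho)$-Lipschitz. Furthermore,
$$f(0,y^*)\le a+\eta h(y^*),\qquad f(u,y)\ge-\rho+\eta h(y^*)+\frac\eta2\big(\|u\|^2+\|y-y^*\|^2\big).$$
Its minimizer is therefore within $\sqrt{2(a+\rho)/\eta}\le\gamma/4$ of $(0,y^*)$. It follows that $(2/\eta)f\in\mathcal F(D,O(\Lambda^9))$. We omit the known factor $2/\eta$ from both the target and the surrogate.

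We need three lower bounds on the gradient:
$$\|\nabla f\|\ge\begin{cases}\eta\gamma/4&\text{if }\|y-y^*\|\ge\gamma/2,\\ \eta\Lambda\|y\|/4&\text{if }\|y\|\ge3,\\ 1/(8m)&\text{if }\|z^\circ\|\ge\rho/(4m).\end{cases} \tag{6}$$
The first two follow from $\nabla_yf=\sum_ip_i\nabla s_i+\eta\nabla(h+B)$. The first uses that $h+B$ is $1$-strongly convex with minimizer $y^*$. The second uses $\|\nabla B\|\ge\Lambda\|y\|/3$ and $\|\nabla h\|\le2\kappa_0\|y\|$.

In the third case, $\|p-\mathbf 1/m\|\ge1/(4m)$ whether or not all coordinates are active. Monotonicity of $\nabla\psi$ gives $(p-\mathbf 1/m)^\top z\ge0$. Hence
$$\|\nabla_uf\|=\|p-\mathbf 1/m+\eta z-\eta s(y)\|\ge\frac1{4m}-\eta a\sqrt m\ge\frac1{8m}.$$

**The surrogate.** For each $r$-cube, let $\zeta_Q$ be a polynomial of degree at most two with independent standard Gaussian coefficients. For each $\rho$-cube, let $U_{Q'}$ be uniform on $[-1,1]$. All these variables are independent of each other and of $\xi$. Define
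$$h_1(y)=h(y)+\sigma r^2\sum_Qw_Q(y)\,\zeta_Q\Big(\frac{y-y_Q}r\Big),\qquad h_0(y)=\sum_{Q'}w_{Q'}(y)\big(h_1(y_{Q'})+\sigma\rho U_{Q'}\big).$$
The noise in $h_1$ will conceal the Hessian of $h$. The noise in $h_0$ will also conceal its gradient.

At most $(n+1)(12/r)^n$ of the $r$-cubes meet the ball of radius 5. By a union bound, with probability $1-o(1)$ all their Gaussian coefficients are at most $n/\sqrt r$ in absolute value. Call this event $\mathcal E$. On $\mathcal E$,
$$\begin{aligned}&|h_1-h|+\|\nabla h_1-\nabla h\|\le P/\Lambda&&\text{for }\|y\|\le5,\\ &|h_0-h_1|\le P\rho,\qquad\|\nabla h_0\|\le P&&\text{for }\|y\|\le4.\end{aligned} \tag{7}$$
For the second line, subtract $h_1(y)$ from each coefficient of $h_0$, and use $\sum w_{Q'}=1$ and $\sum\nabla w_{Q'}=0$.

Take three smooth cutoffs with values in $[0,1]$:

- $\chi=1$ when $\|z^\circ\|\le\rho/(4m)$ and $\chi=0$ when $\|z^\circ\|\ge\rho/(2m)$, with $\|\nabla\chi\|\le P/\rho$;
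- $\pi=0$ when $\|y-y^*\|\le\gamma/2$ and $\pi=1$ when $\|y-y^*\|\ge\gamma$, with $\|\nabla\pi\|\le P$;
- $\omega=1$ when $\|y\|\le3$ and $\omega=0$ when $\|y\|\ge4$, with $\|\nabla\omega\|\le P$.

Here $\chi$ is a fixed function of $z^\circ$, and $\omega$ is a fixed function of $y$. Set
$$E=(h_1-h)+(1-\chi)(h_0-h_1),\qquad\tilde h=\omega\,(h+\pi E),\qquad\tilde f=f+\eta(\tilde h-h).$$
Thus $\tilde f$ is $f$ with $h$ replaced by $\tilde h$. It has a Lipschitz gradient.

**Lemma 3.** *On $\mathcal E$, the pair $(f,\tilde f)$ satisfies (1).*

*Proof.* For $\|y\|\le3$,
$$\nabla(\tilde h-h)=\big[E\nabla\pi+\pi\nabla(h_1-h)\big]+\pi\nabla\big[(1-\chi)(h_0-h_1)\big].$$
By (7), the first term has norm at most $P/\Lambda$, and it vanishes unless $\|y-y^*\|\ge\gamma/2$. The second has norm at most $P$, and it vanishes unless $\|z^\circ\|\ge\rho/(4m)$. After multiplication by $\eta$, each is at most $\theta\|\nabla f\|/2$ by (6).

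For $\|y\|\ge3$, (7) gives $\|\nabla(\tilde h-h)\|\le P\|y\|$, and the second case of (6) applies. ∎

With probability at least $2/3-o(1)$, the algorithm therefore makes a query with $\|y-y^*\|<\gamma$. Call such a query a *hit*. Replacing $\pi$ by $1$ changes no answer before the first hit. From now on we use
$$\tilde h=\omega\,\big(\chi h_1+(1-\chi)h_0\big),$$
which leaves the probability of a hit unchanged.

**Reaching the floor is expensive.** Join two queries if their $y$-parts lie in a common $r$-cube. The *clusters* at time $t$ are the connected components of the first $t$ queries. The next lemma localizes the classical argument that a maximum reveals one coordinate per query [4].

**Lemma 4.** *With probability $1-o(1)$, every query at which all coordinates are active belongs, when it is made, to a cluster of at least $m$ queries.*

*Proof.* Fix all randomness other than $\xi$. Let $Q_t$ be a cube of largest weight at the $t$-th query, with ties broken by a fixed rule. Its weight is at least $1/(n+1)$.

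Call $(Q,i)$ *exposed* once $i$ has been active at a query with $y\in Q$. Call $(t,i)$ *bad* if $(Q_t,i)$ is not exposed before time $t$ and, at the $t$-th query,
$$\Big|z_i-\max_{j\ne i}z_j\Big|\le\rho.$$

We first show that bad pairs are unlikely. The variables of a cube affect no answer until that cube is visited. Hence, except with probability $N(n+1)m/\Lambda$, every variable $\xi_{Q,i}$ of every visited cube is at least $1/\Lambda$.

Fix $t,i,Q$ and all variables except $\xi_{Q,i}$. Let $I$ be the set of values of $\xi_{Q,i}$ for which $Q_t=Q$ and $(Q,i)$ is not exposed before time $t$.

Lowering $\xi_{Q,i}$ changes no answer at a query where $y\notin Q$ or $i$ is inactive. Indeed, in the latter case $p$, $\psi$ and $\sum_jp_j\nabla s_j$ are unchanged, and $\chi$ vanishes near the query. So $I$, if nonempty, is an interval starting at zero, and the first $t$ queries are constant on it.

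On $I$, the coordinate $z_i$ at time $t$ is affine in $\xi_{Q,i}$ with slope at least $a/(n+1)$, and the other coordinates are constant. The bad values therefore have measure at most $2(n+1)\rho/a=2(n+1)/\Lambda^2$. If one of them is at least $1/\Lambda$, then $|I|\ge1/\Lambda$. Integrating over the other variables gives
$$\Pr\big((t,i)\text{ bad},\ Q_t=Q,\ \xi_{Q,i}\ge1/\Lambda\big)\le\frac{2(n+1)}\Lambda\Pr(Q_t=Q).$$
Summing over $Q,t,i$, a bad pair exists with probability at most $3N(n+1)m/\Lambda=o(1)$.

Suppose that there is none. Active coordinates of $z$ are within $\rho$ of each other and exceed the inactive ones. So at each query, either only one coordinate is active, or every active coordinate was already active at an earlier query in $Q_t$. In both cases, the query adds at most one coordinate to those seen active in the clusters that it merges. By induction, a cluster of $j$ queries has seen at most $j$ active coordinates. ∎

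**Simulating $h_0$.** When a $\rho$-cube $Q'$ is first needed, at a query with $y\in Q'$ and $\|y\|<4$, give it the coefficient $h_1(y)+\sigma\rho U_{Q'}$ instead of $h_1(y_{Q'})+\sigma\rho U_{Q'}$. Keep this coefficient for later queries.

On $\mathcal E$, the two centers differ by $O(\kappa_0\sqrt n\,\rho)$. At most $N(n+1)$ coefficients are generated. Conditionally on $\xi$ and on $\zeta\in\mathcal E$, the law of the run therefore changes by $O(n^{5.5}/\sigma)=o(1)$ in total variation.

Abort this modified run if the conclusion of Lemma 4 fails. It still makes a hit with probability at least $2/3-o(1)$. Recall that $\chi$ vanishes near any point with an inactive coordinate. Apart from $\xi$ and $U$, which we draw ourselves, a query now requires only:

- $h(y)$ and one directional derivative of $h$;
- the value $h_1(y)$;
- the gradient $\nabla h_1(y)$, and this only in clusters of at least $m$ queries.

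**Simulating $h_1$.** For a polynomial $g$ of degree at most two, let $\Theta_Q(g)$ be the coefficient vector of $w\mapsto g(y_Q+rw)/(\sigma r^2)$, and let $\Theta(g)=(\Theta_Q(g))_Q$. Since $\sum_Qw_Q=1$, each value or partial derivative of $h_1$ at $y$ is a known linear functional of $\Theta(h)+\zeta$. It involves only the cubes that contain $y$. The modified run depends on $\zeta$ through at most $N(n+1)$ such functionals.

Orthonormalize these functionals in the order of their use, omitting dependent ones. If $e$ is the next unit vector, its answer, conditionally on the past, has law
$$\mathcal N\big(\langle e,\Theta(h)\rangle,1\big).$$
Different clusters involve disjoint sets of cubes, so $e$ is supported on the cubes of the current cluster.

Let $y_0$ be the $y$-part of any query in that cluster, and let $\ell$ be the tangent affine function of $h$ at $y_0$. The cluster involves at most $N(n+1)$ cubes, and their centers are within $Nr\sqrt n$ of $y_0$. For each of them, $\|\Theta_Q(h-\ell)\|=O(\kappa_0N^2n/\sigma)$. Hence
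$$|\langle e,\Theta(h)\rangle-\langle e,\Theta(\ell)\rangle|=O(n^{8.5}/\sigma).$$
We draw each answer with mean $\langle e,\Theta(\ell)\rangle$ instead. Over the whole run, this changes the law by $O(n^{11.5}/\sigma)=o(1)$ in total variation.

**Counting measurements.** In a cluster of fewer than $m$ queries, only the value of $h_1$ is needed. We take $y_0$ from the current query, and $\langle e,\Theta(\ell)\rangle$ is then one linear measurement of $h$.

In every cluster of at least $m$ queries, we keep one query point as an *anchor* $y_0$. We measure $h(y_0)$ and $\nabla h(y_0)$ once, at cost $n+1$. This determines $\ell$, so all later means in that cluster are free.

A new anchor is needed only when a cluster of at least $m$ queries is formed from the new query and clusters that all had fewer than $m$. The clusters formed at these moments are pairwise disjoint sets of queries. So there are at most $N/m$ anchors, and the total number of linear measurements is at most
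$$3N+(n+1)N/m\le5N.$$

The simulation makes a hit with probability at least $2/3-o(1)\ge0.6$. We return the queried $y$ with the smallest value of $h$. If there was a hit, this point is within $\sqrt{\kappa_0}\,\gamma\le1/n$ of $y^*$. Since $h$ was arbitrary, Lemma 2 gives $5N\ge c_0n^2$. ∎
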